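# Estimation below the detection limit for signals drawn from an unknown subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

A long noisy sequence contains well-separated occurrences of length $L$ at unknown positions. If they are copies of one generic signal, three autocorrelations are known to determine that signal and the noise level. We let the occurrences be drawn from an unknown bounded distribution on an unknown subspace of dimension $n$. Suppose that the subspace and the third moment of the distribution are generic and that $n\le L^{2/3}/6$. We prove that the third-order autocorrelation determines both, among all models of dimension at most $n$. If the data have nonzero mean, the noise level is determined as well. The exponent $2/3$ is optimal. When $L\ge 2n^2+3n+2$, recovery from exact autocorrelations takes polynomial time. The result also identifies, up to scale, on the order of $L^{4/3}$ generic signals that share a subspace of dimension of order $L^{2/3}$.

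## 1 Introduction

This paper concerns a long sequence $y$ containing many short signals at unknown positions, in noise too strong for any of them to be located. Bendory, Boumal, Leeb and Singer showed that estimation remains possible [1, Corollary 3.4]. If the occurrences are well-separated copies of one generic signal, then the first three autocorrelations of $y$ determine the signal, its density and the noise level.

In applications such as cryo-electron microscopy (cryo-EM), the occurrences are not identical, and they may vary continuously. The later paper [2] therefore allows them to be drawn from a distribution, but its uniqueness theorems still concern one signal. Had the occurrences been located, we could estimate their third moment, a tensor with about $L^3/6$ entries. The third-order autocorrelation has only about $L^2/2$ distinct entries. This leads to the following question.

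*How much may the occurrences vary before the autocorrelation stops determining their third moment?*

We measure variability by the dimension $n$ of the span of the occurrences. Neither this span nor the distribution on it is known. For a generic span and a generic third moment, the answer is $n\asymp L^{2/3}$.

- If $n\le L^{2/3}/6$, the span and the third moment are determined uniquely among models of dimension at most $n$ (Theorem 3.2). They can then be estimated consistently at any noise level (Corollary 3.4).
- If $n^3>3L(L+1)$, uniqueness fails even when the span is known (Proposition 3.3).
- If $L\ge2n^2+3n+2$, linear algebra recovers both from the exact autocorrelation (Theorem 3.1).

The case $n=1$ gives back the generic statement of [1, Corollary 3.4], for $L\ge7$. At the other end, the number of distinct signals that can be identified up to scale is of order $L^{4/3}$ when they share a suitable subspace (Corollary 3.5). Without a shared subspace, parameter counting allows only about $L/2$ [2, Section 4.3].

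## 2 Model and related literature

Let $X\in\mathbb R^{n\times L}$ have rank $n$, columns $X_0,\dots,X_{L-1}$ and row space $U$. An occurrence is a random signal $x\in U$ with entries $x[i]=\xi\cdot X_i$, where $\xi\in\mathbb R^n$ has an unknown distribution with bounded support. Signals are extended by zero outside their range. We observe

$$y[i]=\sum_{j=1}^M x^{(j)}[i-t_j]+\varepsilon[i],\qquad 0\le i<N.\tag{2.1}$$

The $x^{(j)}$ are independent copies of $x$, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of them. The positions $0\le t_j\le N-L$ are deterministic and unknown. As in [1, 2], at least $L-1$ signal-free entries separate consecutive occurrences, so $|t_j-t_{j'}|\ge2L-1$ for $j\ne j'$. We let $M/N\to\beta>0$. Both $\beta$ and $\sigma$ are unknown.

Define a symmetric trilinear form $T$ and a tensor $\Theta$ by

$$T(u,v,w)=\beta\,\mathbb E[(\xi\cdot u)(\xi\cdot v)(\xi\cdot w)],\qquad \Theta[i,j,l]=T(X_i,X_j,X_l).$$

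Thus $\Theta=\beta\,\mathbb E[x^{\otimes3}]$, and our targets are $U$, $\Theta$ and $\sigma$. A change of basis replaces $X$ by $gX$ and $T$ by $T(g^{-1}\cdot,g^{-1}\cdot,g^{-1}\cdot)$, and leaves the targets unchanged.

Let $\mathcal T_\infty$ be the space of all symmetric trilinear forms on $\mathbb C^n$. Let $\mathcal T_K$ be the Zariski closure of the sums of $K$ cubes, which corresponds to mixtures of $K$ signals. These varieties are irreducible and invariant under changes of basis. For $K\ge n$ they contain

$$T_0(u,v,w)=\sum_{i=1}^n u[i]v[i]w[i].$$

A property is *generic* if it holds outside a proper algebraic subset. It then holds for almost all real parameters. Some such restriction is needed: for instance, a distribution symmetric under $\xi\mapsto-\xi$ has $T=0$.

The closest work is [1, 2]. The experiments in [2, Section 5.2] suggest that nonconvex least squares recovers about $\sqrt L$ signals. Later work treats one signal with arbitrary spacing [3], random rotations [4], or off-grid positions and correlated noise [5], and studies the sample complexity [6]. For rotated copies, Balanov, Bendory and Edidin [7] extract moments of order $d$ from autocorrelations of order $d+2$, under a boundary condition. In our model, no extra order is needed for the third moment. Recovery from moments when the occurrences have already been extracted is studied in [8, 9].

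Theorem 3.1 extends the formula in [1, Proposition 3.1], and its use of polynomial multiples is borrowed from subspace methods for blind channel identification [10]. The proof of Theorem 3.2 passes from local to global uniqueness at generic points. That strategy is familiar from rigidity theory [11], matrix completion [12] and secant varieties [13].

## 3 Autocorrelation analysis

### 3.1 Autocorrelations of the data

For a signal $v$, write $a_v^2[\ell]=\sum_iv[i]v[i+\ell]$ and $a_v^3[\ell_1,\ell_2]=\sum_iv[i]v[i+\ell_1]v[i+\ell_2]$. We use only lags with $|\ell|,|\ell_1|,|\ell_2|,|\ell_1-\ell_2|\le L-1$. As $N\to\infty$,

$$\begin{aligned}
N^{-1}\textstyle\sum_i y[i]&\to\mu:=\beta\,\mathbb E\textstyle\sum_ix[i],\\
N^{-1}a_y^2[\ell]&\to\bar a^2[\ell]:=\beta\,\mathbb E a_x^2[\ell]+\sigma^2\delta[\ell],\\
N^{-1}a_y^3[\ell_1,\ell_2]&\to\bar a^3[\ell_1,\ell_2]:=\sum_i\Theta[i,i+\ell_1,i+\ell_2]+\tau\,h[\ell_1,\ell_2],
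\end{aligned}\tag{3.1}$$

in probability. Here $\tau=\sigma^2\mu$ and $h[\ell_1,\ell_2]=\delta[\ell_1]+\delta[\ell_2]+\delta[\ell_1-\ell_2]$. These are the relations (3.7)–(3.9) of [2]; see also Appendix A. If $\mu\ne0$, then $\tau$ determines $\sigma$.

From now on, (3.1) defines $\bar a^3$ for complex $(T,X,\tau)$ as well. We identify signals with polynomials and write $X(z)=\sum_iX_iz^i$. Competing parameters carry a prime. A competitor $X'$ need not have full rank, so smaller subspaces are included.

### 3.2 Recovery by linear algebra

**Theorem 3.1.** *Let $L\ge2n^2+3n+2$ and $n\le K\le\infty$. Let $(T,X)\in\mathcal T_K\times\mathbb C^{n\times L}$ be generic and let $\tau$ be arbitrary. Then $U$, $\Theta$ and $\tau$ can be computed from $\bar a^3$ with polynomially many arithmetic operations. Every $(T',X',\tau')\in\mathcal T_\infty\times\mathbb C^{n\times L}\times\mathbb C$ with the same $\bar a^3$ has the same $U$, $\Theta$ and $\tau$.*

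*Proof.* Put $D=2n$. For $0\le m\le D$, form the observed polynomial

$$R_m(z)=\sum_{j=-m}^{L-1}\bar a^3[j,L-1-m]\,z^{j+m}.$$

By (3.1),

$$R_m(z)=p_m(z)\cdot X(z)+\tau(z^m+z^{L-1}),\qquad p_m(z)=\sum_{i+j=m}z^j\,T(X_i,X_{L-1-j},\cdot).\tag{3.2}$$

Let $\mathcal V$ be the space of $n$-vectors of polynomials of degree at most $D$. Call the coefficients of degrees $D+1,\dots,L-2$ the *middle* coefficients. The following conditions hold generically.

1. The vectors $z^sp_m$, with $1\le m\le D$ and $0\le s\le D-m$, form a basis of $\mathcal V$.
2. The middle coefficients of $p\cdot X$ determine $p\in\mathcal V$.
3. The map $p\mapsto p\cdot X$ is injective on vectors of degree at most $D+1$.
4. The first $n$ columns of $X$ form a basis, and so do the last $n$.

Each condition is Zariski open, so one example for each suffices.

For condition 1, take $T=T_0$. Let row $\alpha\in\{1,\dots,n\}$ of $X$ have ones at positions $0$, $\alpha$, $L-1$ and $L-1-(D+1-\alpha)$, and zeros elsewhere. Then $p_\alpha=e_\alpha$ and $p_{D+1-\alpha}=z^{D+1-\alpha}e_\alpha$. Their allowed multiples are exactly $e_\alpha,ze_\alpha,\dots,z^De_\alpha$.

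For condition 2, take row $\alpha$ to be $z^{\alpha(D+1)}$. This works because $n(D+1)+D\le L-2$. For condition 3, take it to be $z^{(\alpha-1)(D+2)}$. Condition 4 is clear.

The recovery has three steps.

*Step 1: the bias.* For $s+m\le D$, the term containing $\tau$ does not affect the middle coefficients of $z^sR_m$. By conditions 1 and 2, there are unique polynomials $q_m$, with $\deg q_m\le D-m$, such that $R_0-\sum_{m=1}^Dq_mR_m$ has zero middle coefficients. They satisfy $p_0=\sum_{m\ge1} q_mp_m$. By (3.2), the constant term of $R_0-\sum_{m\ge1}q_mR_m$ is therefore $\tau$. Subtract the bias from every $R_m$.

*Step 2: the subspace.* The polynomials $z^sR_m$, $s+m\le D$, now span $W=\{p\cdot X:p\in\mathcal V\}$. We claim that

$$U=\{v:\ z^sv\in W\text{ for }0\le s\le D\}.\tag{3.3}$$

Clearly $U$ is contained in the right side. Conversely, let $v=p\cdot X$ belong to it, with $p\in\mathcal V$. Since $zv\in W$, condition 3 gives $zp\in\mathcal V$. Repeating this gives $z^Dp\in\mathcal V$, so $p$ is constant and $v\in U$.

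*Step 3: the moment.* Choose a basis of $U$, which we may call $X$. Condition 3 lets us read $p_m$ from $R_m$. This gives $T(X_i,X_{L-1-j},\cdot)$ for all $i,j<n$, and hence $T$ by condition 4.

Each step consists of linear systems of size polynomial in $L$.

Now consider a competitor. The observed middle coefficients of the $z^sR_m$, $m\ge1$, are $\dim\mathcal V$ independent vectors. They are images of the $z^sp'_m$, so conditions 1 and 2 also hold for the competitor. Step 1 gives $\tau'=\tau$, and then $W=\{p\cdot X':p\in\mathcal V\}$. By (3.3), $U'\subseteq U$, and condition 2 forces $\dim U'=n$. After a change of basis $X'=X$, and Step 3 gives $T'=T$. ∎

### 3.3 Recovery at the optimal dimension

Condition 2 cannot hold when $n$ is much larger than $\sqrt L$. Uniqueness nevertheless persists well beyond that point.

**Theorem 3.2.** *Let $1\le n\le L^{2/3}/6$ and $n<K\le\infty$. Let $(T,X)\in\mathcal T_K\times\mathbb C^{n\times L}$ be generic and let $\tau$ be arbitrary. Every $(T',X',\tau')\in\mathcal T_K\times\mathbb C^{n\times L}\times\mathbb C$ with the same $\bar a^3$ satisfies*

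$$U'=U,\qquad\Theta'=\Theta,\qquad\tau'=\tau.$$

*In particular, if $\mu\ne0$, the first and third autocorrelations determine $U$, $\Theta$ and $\sigma$.*

*Proof.* See Appendix B. ∎

The case $K=\infty$ places no parametric restriction on the distribution. The next result shows that the exponent is optimal.

**Proposition 3.3.** *Let $n^3>3L(L+1)$, let $U$ be any subspace of dimension $n$, and let $\xi$ have a density that is bounded away from zero on some ball. Then another distribution on $U$, with the same $\beta$ and $\sigma$, has the same $\mu,\bar a^2,\bar a^3$ but a different $\Theta$.*

*Proof.* By symmetry, $\bar a^3$ is determined by its $L(L+1)/2$ entries with $0\le\ell_1\le\ell_2<L$. The real forms $T$ fill a space of dimension $\binom{n+2}3>L(L+1)/2$. Hence some real form $S\ne0$ contributes nothing to $\bar a^3$.

The Gram matrix of the monomials of degree at most three on the ball is invertible. So there is a polynomial $g$ whose moments on the ball vanish up to order two and equal $S$ at order three. Add a small multiple of $g$, restricted to the ball, to the density. ∎

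**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, for generic real parameters, suppose that $M/N=\beta+O(N^{-1/2})$ and $(1+\sigma^3)/\sqrt N\to0$. Then a fixed rational function of $N^{-1}a_y^3$ estimates $\Theta$ with error $O_P((1+\sigma^3)/\sqrt N)$. It uses neither $\beta$ nor $\sigma$. The implied constant depends on the signal model.*

*Proof.* See Appendix A. ∎

### 3.4 Finitely many signals

Suppose that $x$ takes $K$ values $x_1,\dots,x_K\in U$, with densities $\beta_1,\dots,\beta_K>0$. Then $\Theta=\sum_k\tilde x_k^{\otimes3}$, where $\tilde x_k=\beta_k^{1/3}x_k$. We use two published results.

- **Kruskal's theorem [14].** Consider a third-order tensor written as a sum of $r$ rank-one terms. Suppose that in each mode any $\kappa$ of the factors are independent. If $3\kappa\ge2r+2$, the terms are unique up to order.
- **Chiantini, Ottaviani and Vannieuwenhoven [15, Theorem 1.1].** A generic sum of $K<(n+1)(n+2)/6$ cubes in $n$ variables has only one such decomposition, unless $(n,K)=(6,9)$.

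**Corollary 3.5.** *Let the subspace, the signals in it and their densities be generic. The following hold, up to relabeling, among mixtures of at most $K$ signals spanning at most $n$ dimensions.*

*(a) If $K=n$ and $L\ge2K^2+3K+2$, the first three autocorrelations determine the signals, their densities and $\sigma$.*

*(b) If $n\le L^{2/3}/6$, $n<K<(n+1)(n+2)/6$ and $(n,K)\ne(6,9)$, they determine $\sigma$ and the vectors $\tilde x_k$. If the signals are normalized to have unit norm, this gives the signals and their densities.*

*Proof.* Generically $\mu\ne0$. Theorem 3.1 in case (a), and Theorem 3.2 in case (b), give $\Theta$ and $\sigma$. The two quoted results give the $\tilde x_k$; the case $K=1$ is immediate.

In case (a), we also have $\bar a^2[\ell]=\sum_k\beta_k^{1/3}a^2_{\tilde x_k}[\ell]$ for $1\le\ell<L$. The $K$ vectors on the right are generically independent, as the example $x_k(z)=1+z^k$ shows. This determines the $\beta_k$. ∎

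Part (a) with $K=1$ is the generic case of [1, Corollary 3.4] for $L\ge7$. Part (b) allows $K$ of order $L^{4/3}$, and no choice of $n$ gives a larger order. Indeed, the $Kn$ coordinates of the $\tilde x_k$ can outnumber neither the $O(L^2)$ observed entries nor the $O(n^3)$ moments of order at most three on $U$.

## 4 Open questions

Our necessary and sufficient bounds on $n$ differ by a constant factor, and the exact threshold remains open. We have no efficient algorithm between $n\asymp L^{1/2}$ and $n\asymp L^{2/3}$, and no bound on the conditioning of the recovery.

The results concern generic parameters. They do not extend the second, non-generic statement of [1, Corollary 3.4]. For the same reason they do not apply directly to cryo-EM, where the projections of a molecule span a special subspace.

## A Autocorrelation estimates

A triple of indices with the allowed lags meets at most one occurrence. In the expected product of the three entries of $y$, terms with an odd number of noise factors vanish. Terms with two noise factors survive only when their indices coincide. Summing over the triples gives

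$$\mathbb E[N^{-1}a_y^3]=\frac{M}{N\beta}\,\bar a^3+O(\sigma^2/N),$$

where the last term comes from the ends of the sequence. Each summand has second moment $O(1+\sigma^6)$ and is independent of all but $O(L)$ others. The variance is therefore $O((1+\sigma^6)/N)$. The two lower orders are treated in the same way, which proves (3.1).

*Proof of Corollary 3.4.* Modulo $h$, the array $\bar a^3$ is a linear function of $\Theta$. By Theorem 3.2, this function is injective on a dense open subset of the irreducible variety of tensors $\Theta$ in the model. In characteristic zero it is therefore birational onto its image. Its inverse is given by a rational map that is regular, hence locally Lipschitz, at generic data. Apply this map to $N^{-1}a_y^3$ modulo $h$ and use the bounds above. ∎

## B Proof of Theorem 3.2

If $n\le39$, then $L\ge(6n)^{3/2}\ge2n^2+3n+2$, and Theorem 3.1 applies. So let $n\ge40$. Put

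$$q=\lfloor(L/7)^{1/3}\rfloor,\qquad\nu=q^3-1.$$

Then $q\ge8$ and $n<7^{2/3}(q+1)^2/6\le q^2-1$. It follows that

$$8n+4\le\nu,\qquad5\nu+15n+6\le7q^3\le L.\tag{B.1}$$

Write $\mathcal T=\mathcal T_K$. Call three nonzero complex numbers $(a,b,c)$ a *triple* if $abc=1$. For every triple,

$$\sum_{\ell_1,\ell_2}\bar a^3[\ell_1,\ell_2]\,b^{\ell_1}c^{\ell_2}=T(X(a),X(b),X(c))+\tau H(a,b,c),\tag{B.2}$$

where $H$ is the nonzero Laurent polynomial obtained from $h$.

We first construct a *core* of $O(n^{3/2})$ frequencies on which (B.2) leaves only $O(n)$ degrees of freedom, apart from changes of basis. We then add more *test* triples than these degrees of freedom can absorb. One test equation must therefore hold identically, and this identifies the subspace.

### B.1 The core

Let $\zeta$ be a primitive $\nu$-th root of unity, and let $\lambda,\eta$ be nonzero algebraic numbers. The frequency with *label* $(r,s)\in\mathbb Z^2$ and *index* $i\in\mathbb Z_\nu$ is $\lambda^r\eta^s\zeta^i$. Three frequencies form a triple whenever both their labels and their indices sum to zero.

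The core $Z$ is the union of eight sets:

| Set | $P$ | $Q$ | $A$ | $B$ | $C$ | $A_*$ | $B_*$ | $C_*$ |
|---|---|---|---|---|---|---|---|---|
| Label | $(1,0)$ | $(0,1)$ | $(0,-2)$ | $(-2,0)$ | $(2,2)$ | $(-1,2)$ | $(2,-1)$ | $(-3,-2)$ |
| Indices | all | all | all | all | all | $1,\dots,n$ | $1,\dots,n$ | $1,\dots,n$ |

The labels sum to zero for the six types

$$AQQ,\quad BPP,\quad AA_*P,\quad BB_*Q,\quad CC_*P,\quad ABC.$$

The test triples $(a_j,b_j,c_j)$, for $1\le j\le4n+2$, have labels $(-1,-1)$, $(3,-2)$, $(-2,3)$ and indices $j,j,-2j$.

Call $(\lambda,\eta)$ *admissible* if the eleven labels give distinct cosets of $\langle\zeta\rangle$ and $H$ is nonzero on every test triple. This is a nonempty Zariski open condition, because the labels $(-1,-1)$ and $(3,-2)$ are linearly independent. For an admissible pair, (B.1) shows that all core and test frequencies are distinct and that there are at most $L$ of them.

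For a form $T$ and vectors $f_z\in\mathbb C^n$, $z\in Z$, consider the linearized equations

$$S(f_a,f_b,f_c)+T(d_a,f_b,f_c)+T(f_a,d_b,f_c)+T(f_a,f_b,d_c)=0\tag{B.3}$$

over all triples in $Z$. The unknowns are $S\in\mathcal T_\infty$ and the vectors $d_z\in\mathbb C^n$.

**Lemma B.1.** *At a generic point $(T,f)$ of $\mathcal T\times(\mathbb C^n)^Z$:*

1. *The solutions of (B.3) form a space of dimension at most $n^2+4n$.*
2. *If $S(f_a,f_b,f_c)=0$ for all triples in $Z$, then $S=0$.*
3. *Each test frequency $a$ lies in $n$ triples $(a,b,c)$, with $b,c\in Z$, whose linear forms $T(\cdot,f_b,f_c)$ are independent.*

*Proof.* The conditions are open, so it suffices to verify each of them at one point. We take $T=T_0$ throughout.

For parts 1 and 2, write the indices $0,\dots,\nu-1$ with three digits in base $q$. Partition $A$ into classes by ignoring the lowest digit, $B$ by ignoring the middle digit, and $C$ by ignoring the highest digit. Each partition has $q^2-1$ complete classes. These are arithmetic progressions of length $q$, with steps $1$, $q$ and $q^2$, respectively.

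In each partition, color the classes by $1,\dots,n$, so that every color is carried by a complete class. The sum of three complete classes, one from each partition, is all of $\mathbb Z_\nu$. Hence every ordered choice of three colors occurs on a triple of type $ABC$.

Set $f_z=e_j$ if $z\in A\cup B\cup C$ has color $j$, or if $z\in A_*\cup B_*\cup C_*$ has index $j$. On $P\cup Q$, set $f_z=\mathbf 1$, the vector of ones. Part 2 follows at once. We now solve (B.3).

*Types $AQQ$ and $BPP$.* If $a\in A$ has color $j$ and $z,z'\in Q$, the equation is

$$S(e_j,\mathbf 1,\mathbf 1)+\mathbf 1\cdot d_a+d_z[j]+d_{z'}[j]=0.$$

Take two elements of $A$ of color $j$ with consecutive indices, and subtract their equations with $z'$ fixed. This shows that $d_{\zeta z}[j]-d_z[j]$ does not depend on $z\in Q$. Its sum over $Q$ is zero, so it vanishes. Thus $d_z$ equals one vector $d_Q$ throughout $Q$. The same argument with step $q$, which is coprime to $\nu$, shows that $d_z=d_P$ throughout $P$.

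*Types $AA_*P$, $BB_*Q$ and $CC_*P$.* Let $a\in A$ have color $j$, and let $z\in A_*$ have index $l$. Every such pair is completed by an element of $P$, and the equation is

$$S(e_j,e_l,\mathbf 1)+d_a[l]+d_z[j]+\delta[j-l]\,d_P[j]=0.$$

Hence $d_a$ depends only on the color of $a$, say $d_a=E_Ae_j$ for a matrix $E_A$. The vectors $d_z$ on $A_*$ are determined by $S$, $E_A$ and $d_P$. The other two types likewise give matrices $E_B$ and $E_C$, and determine $d$ on $B_*$ and $C_*$.

*Type $ABC$.* For all colors $i,j,l$,

$$S(e_i,e_j,e_l)+E_A[j,i]\,\delta[j-l]+E_B[i,j]\,\delta[i-l]+E_C[i,l]\,\delta[i-j]=0.$$

So the three matrices determine $S$. For $i\ne j$, the symmetry of $S$ applied to $(i,j,j)$, $(j,i,j)$ and $(j,j,i)$ gives $E_A[j,i]=E_B[j,i]=E_C[j,i]$.

A solution is therefore determined by $n^2-n$ common off-diagonal entries, three diagonals, $d_P$ and $d_Q$. This totals $n^2+4n$ parameters and proves part 1.

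For part 3, the three test labels are completed by pairs from $P\times Q$, $A_*\times B$ and $B_*\times A$, respectively. Each test frequency thus has $n$ completing pairs consisting of $2n$ distinct core frequencies. Assign $e_i$ to both members of the $i$-th pair. The resulting linear forms are the coordinate functions. ∎

### B.2 Symmetries of a generic form

Call $T$ *concise* if $T(u,\cdot,\cdot)=0$ implies $u=0$. A generic $T\in\mathcal T$ is concise, since $T_0$ is.

**Lemma B.2.** *For generic $T\in\mathcal T$, there are only finitely many $(M_1,M_2,M_3)\in GL_n^3$ with $T(M_1\cdot,M_2\cdot,M_3\cdot)=T$, up to scalar factors.*

*Proof.* Since $K>n$, the form $T_0+\mathbf 1^{\otimes3}$ lies in $\mathcal T$. It has $n+1$ terms, any $n$ of its factors are independent, and $3n\ge2(n+1)+2$. By Kruskal's theorem, each $M_i^{\mathsf T}$ in its stabilizer permutes the lines through $e_1,\dots,e_n,\mathbf 1$. A matrix preserving each of these lines is scalar. So this stabilizer has dimension two, the dimension of the scalar solutions.

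Stabilizer dimension is upper semicontinuous, so it is also two for generic $T$. An algebraic group has finitely many components, which proves the claim. ∎

### B.3 Two generic solutions coincide

Let $\Bbbk=\overline{\mathbb Q}$ and $\mathcal P=\mathcal T\times\mathbb C^{n\times L}$. A complex point is *generic over $\Bbbk$* if it lies in no proper subvariety defined over $\Bbbk$.

**Lemma B.3.** *Let $(T,X)$ and $(T',X')$ each be generic in $\mathcal P$ over $\Bbbk$. Suppose that, for some $\theta\in\mathbb C$ and all triples,*

$$T'(X'(a),X'(b),X'(c))+\theta H(a,b,c)=T(X(a),X(b),X(c)).\tag{B.4}$$

*Then $\Theta'=\Theta$.*

*Proof.* Fix an admissible pair $(\lambda,\eta)$. Evaluation at $L$ or fewer distinct frequencies is a surjective linear map defined over $\Bbbk$. Lemma B.1 therefore applies to both $(T,X|_Z)$ and $(T',X'|_Z)$. Moreover, the coordinates of $X$ at the test frequencies are algebraically independent over

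$$F_0=\Bbbk(T,X|_Z).$$

*Step 1: few degrees of freedom remain.* The values of $X$ on $A_*$ form a basis, and so do those of $X'$. Change the basis of the competitor so that $X'=X$ on $A_*$. The conclusions of Lemma B.1 are unaffected. Put

$$F=F_0(T',X'|_Z,\theta).$$

The point $(T',X'|_Z,\theta)$ satisfies a polynomial system over $F_0$, consisting of (B.4) on the core and the equations $X'=X$ on $A_*$.

With $\theta$ fixed, the linearization of (B.4) at this point is (B.3). Its kernel has dimension at most $n^2+4n$. It contains the infinitesimal changes of basis, for which $d_z=EX'(z)$ with $E$ arbitrary. These take arbitrary values on $A_*$, so imposing $d=0$ on $A_*$ lowers the dimension by $n^2$. Allowing $\theta$ to vary adds at most one.

The locus of our point over $F_0$ lies in the solution set of the system. Its dimension is at most that of the tangent space just computed. Hence

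$$\operatorname{trdeg}(F/F_0)\le4n+1.\tag{B.5}$$

*Step 2: one test equation is an identity.* For a test frequency $a$, apply (B.4) to the $n$ triples that Lemma B.1(3) provides for the competitor. Solving these linear equations gives

$$X'(a)=M_aX(a)+m_a,\qquad M_a\in F^{n\times n},\quad m_a\in F^n.$$

For each test triple $(a,b,c)$, the polynomial

$$T'(M_au+m_a,\,M_bv+m_b,\,M_cw+m_c)+\theta H(a,b,c)-T(u,v,w)\tag{B.6}$$

has coefficients in $F$ and vanishes at $(u,v,w)=(X(a),X(b),X(c))$.

Suppose that all $4n+2$ of these polynomials are nonzero. Each then imposes an algebraic relation over $F$ on its own block of $3n$ test coordinates. The transcendence degree of the test coordinates over $F$ is thus at least $4n+2$ smaller than over $F_0$. This contradicts (B.5). So (B.6) vanishes identically for some test triple.

For this triple, the trilinear terms give

$$T'(M_a\cdot,M_b\cdot,M_c\cdot)=T.\tag{B.7}$$

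Since $T$ is concise, the three matrices are invertible. Since $T'$ is concise, the bilinear terms give $m_a=m_b=m_c=0$. The constant term then gives $\theta=0$.

Undo the change of basis. We have found a frequency $a\in(\lambda\eta)^{-1}\langle\zeta\rangle$ and invertible matrices satisfying (B.7) for the original $T'$, with $X'(a)=M_aX(a)$.

*Step 3: varying the frequencies.* Repeat Steps 1 and 2 for infinitely many admissible pairs with distinct values of $(\lambda\eta)^\nu$. This produces infinitely many frequencies $a$.

Any two solutions of (B.7) differ by a symmetry of $T$. By Lemma B.2, the matrices $M_a$ take finitely many values up to scalars. Hence there is one invertible matrix $M_0$ such that $X'(a)$ is a multiple of $M_0X(a)$ for infinitely many $a$. The $2\times2$ minors of the pair $X'(z),M_0X(z)$ therefore vanish identically, and

$$X'(z)=r(z)\,M_0X(z)$$

for a rational function $r$.

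Since $X$ is generic and $n\ge2$, the entries of $M_0X(z)$ are coprime, and at least one has degree $L-1$. Coprimality makes $r$ a polynomial, and the degree makes it a constant. It is nonzero because $X'\ne0$.

After a change of basis, $X'=X$. Equation (B.4) with $\theta=0$ and Lemma B.1(2) now give $T'=T$. ∎

### B.4 Arbitrary competitors

Let $\Phi$ be the polynomial map on $\mathcal P$ that sends $(T,X)$ to $\bar a^3$ modulo $\mathbb Ch$. Let $e$ be the dimension of the closure of its image. Fix a point $p\in\mathcal P$ generic over $\Bbbk$, and let $\Gamma$ be an irreducible component of the fiber $\Phi^{-1}(\Phi(p))$. The fiber dimension theorem gives $\dim\Gamma\ge\dim\mathcal P-e$.

Choose $p'\in\Gamma$ generic over the algebraic closure of $\Bbbk(p)$. The field $\Bbbk(p')$ contains $\Bbbk(\Phi(p))$, which has transcendence degree $e$ over $\Bbbk$. Therefore

$$\operatorname{trdeg}(\Bbbk(p')/\Bbbk)\ge e+\dim\Gamma\ge\dim\mathcal P.$$

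So $p'$ is also generic in $\mathcal P$ over $\Bbbk$. By (B.2) and Lemma B.3, $\Theta(p')=\Theta(p)$. This is a closed condition defined over $\Bbbk(p)$, so it holds on all of $\Gamma$. As $\Gamma$ was arbitrary, $\Theta$ is constant on the whole fiber.

By Chevalley's theorem, the set of $p$ whose fiber contains a different $\Theta$ is constructible over $\Bbbk$. It contains no generic point, so it lies in a proper algebraic subset of $\mathcal P$.

Outside that subset, equality of $\bar a^3$ gives $\Theta'=\Theta$, and then $\tau'=\tau$ because $h\ne0$. Finally, for $T$ concise and $X$ of rank $n$, the vectors $\Theta[i,j,\cdot]$ span $U$. They also lie in $U'$, which has dimension at most $n$. Hence $U'=U$. ∎
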